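\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}

\newtheorem{definition}{\bfseries Definition}
\newtheorem{example}{\bfseries Example}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{problem}{\bfseries Problem}

\title{\LARGE \bf
Observer-based Control Barrier Functions under Large Estimation Errors: Sharp Margins with Unconstrained Inputs
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies safe control of a control affine system with unconstrained inputs, given only a state estimate $\hat x$ with a known continuous error bound $M(t)$. A sampled-data controller is designed that tries finitely many candidate states and retraces every trial that the estimate contradicts. It needs no model of the observer, no bound on the derivative of the error, and no single input that is safe for all compatible states. For an $L$-Lipschitz control barrier function (CBF) $h$ with a uniform relative degree 1 on the safe set, safety holds for $M$ of any size whenever $h(\hat x(0))>3LM(0)$. Over this class of systems, no causal controller achieves a factor below 3, and time-invariant static feedback can fail for every initial margin. For a uniform relative degree $r\geq2$, with $h,\dots,L_f^{r-1}h$ globally Lipschitz and no disturbance, it suffices that $h$ is positive on the initial uncertainty ball, while nonnegativity is necessary. The guarantees hold for all time unless the state becomes unbounded in finite time, which a linear growth condition excludes.
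\end{abstract}

\section{Introduction}
\label{sec:introduction}

Control barrier functions (CBFs) turn a state constraint into a condition on the control input \cite{ames,nguyen}. The condition depends on the state, which in practice is supplied by an observer. A small estimation error perturbs the condition only slightly. A large one can make it contradictory, because the input that protects one compatible state may push another toward the boundary.

Wang and Xu \cite{wangxu} posed the safe control problem for estimation error quantified (EEQ) observers, which satisfy $\|\hat x(t)-x(t)\|\leq M(t)$. For an $L$-Lipschitz CBF $h$ of relative degree 1, their main theorem gives safety when $h(\hat x(0))>LM(0)$. It assumes known bounds on a Fourier expansion of the residual $\dot{\hat x}-f(\hat x)-g(\hat x)u$. This residual contains the input and the derivative of the error, so the EEQ property does not bound it.

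Agrawal and Panagou \cite{agrawal} assume instead either a CBF for the observer's own differential equation, or a safe input common to the whole uncertainty set. They construct such an input when each entry of $L_gh$ has a known sign. The filters in \cite{dean,tan,rober} also certify a common input, and can become infeasible. The filter in \cite{rcbf} is always feasible with unconstrained inputs, and preserves the original safe set for sufficiently small errors. Input bounds are treated in \cite{vanwijk}, and functional observers for high-order CBFs in \cite{mousavi}. The closest result is that of Nanayakkara, Ames and Tabuada \cite{recursive}, who obtain lasting feasibility for errors of any size by confining the state to a region where the useful sign of the input is known. It applies to single-input systems for which some $L_g^jh$ is bounded away from zero on the safe set, and is positive if $j$ is even.

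The present paper removes both the residual bound and the need for a common input. It allows any number of inputs, assumed unconstrained, and any known continuous $M$. For a globally Lipschitz $h$ with a uniform relative degree 1 on the safe set, the margin $h(\hat x(0))>3LM(0)$ suffices (Theorem~\ref{thm:one}). Compact safe sets are covered if the relative degree condition holds up to a level above $4L\sup M$. The factor 3 is optimal over this class (Theorem~\ref{thm:sharp}), and time-invariant static feedback admits no finite factor (Theorem~\ref{thm:static}). For a uniform relative degree $r\geq2$, with $h,\dots,L_f^{r-1}h$ globally Lipschitz and no disturbance, it is enough that the initial uncertainty ball lies in $\{h>0\}$ (Theorem~\ref{thm:high}). Safety holds on the whole interval of existence, which is infinite for bounded trajectories or under linear growth. The cost is large inputs and fast sampling. Where the earlier filters apply, they are far cheaper and may need less margin.

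The design combines several known ideas. Discarding candidates that disagree with the data comes from switching and unfalsified control \cite{fu,safonov}; see \cite{ho} for a recent version. Probing an unknown control direction goes back to \cite{nussbaum}, and large probes are used to dominate disturbances in \cite{chen}. Keeping a way back is a standard principle of safe exploration \cite{moldovan}. Failures of static feedback under measurement error are known for stabilization \cite{freeman,sontag}. The point here is that a rejected trial can be undone without knowing the state, so the losses of successive trials do not accumulate.

Section~\ref{sec:prelim} fixes the setting and states the problem. Section~\ref{sec:main} presents the controller, the safety theorems and the lower bounds. Two examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes.

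\section{Preliminaries \& Problem Statement}
\label{sec:prelim}

Norms are Euclidean or induced by the Euclidean norm, and $B(x,a)$ is the closed ball with center $x$ and radius $a$.

\subsection{Control Barrier Function}

The plant is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u+d(t),\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
where $f$ and $g$ are known and locally Lipschitz. The disturbance $d$ is measurable, with $\|d(t)\|\leq D$ for a known $D$. The model of \cite{wangxu} has $D=0$. The safe set is $\mathcal C=\{x:h(x)\geq0\}$ for a continuous function $h$.

\begin{definition}\label{def:rd}
Let $H\in(0,\infty]$. A $C^1$ function $s$ has a \emph{uniform relative degree 1 below $H$} if for each $c\in(0,H)$ there is $R_c$ such that
\begin{equation*}
L_gs\neq0,\quad \|g\|\leq R_c\|L_gs\|\quad\text{on }\{0\leq s\leq c\}.
\end{equation*}
For $s=h$ and $H=\infty$, we say \emph{on the safe set}.
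\end{definition}

The inequality follows from $L_gs\neq0$ if the sets $\{0\leq s\leq c\}$ are compact. It also holds if $g$ is bounded and $\|L_gs\|$ is bounded away from zero.

For $r\geq2$, we consider functions $h$ such that
\begin{equation}\label{eq:rd}
\begin{aligned}
&L_f^jh\in C^1 &&(0\leq j\leq r-1),\\
&L_gL_f^jh\equiv0 &&(0\leq j\leq r-2).
\end{aligned}
\end{equation}
Such an $h$ has a \emph{uniform relative degree $r$} if $L_gL_f^{r-1}h\neq0$ and $\|g\|\leq R\|L_gL_f^{r-1}h\|$ on $\R^n$ for some $R$. Following \cite{nguyen}, for $\lambda_1,\dots,\lambda_{r-1}>0$ put
\begin{equation}\label{eq:sj}
s_0=h,\qquad s_j=L_fs_{j-1}+\lambda_js_{j-1}.
\end{equation}
Under \eqref{eq:rd} we have $L_gs_{r-1}=L_gL_f^{r-1}h$. If also $d=0$, then for every input
\begin{equation}\label{eq:chain}
\frac{d}{dt}\big(e^{\lambda_jt}s_{j-1}(x(t))\big)=e^{\lambda_jt}s_j(x(t)),\quad 1\leq j<r.
\end{equation}

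\subsection{Driftless Paths}

A \emph{driftless path from $p$} is a solution $z:[0,1]\to\R^n$ of
\begin{equation*}
z'(\tau)=g(z(\tau))v(\tau),\qquad z(0)=p,
\end{equation*}
with $v$ bounded and measurable. Such paths approximate the response of \eqref{eq:sys} to a large input of short duration.

\begin{lemma}\label{lem:ascent}
Let $s$ have a uniform relative degree 1 below $H$. If $s(p)\geq0$ and $0<c<H$, there is a driftless path from $p$, of length at most $cR_c$, along which $s$ is nondecreasing and which ends in $\{s\geq c\}$.
\end{lemma}

\begin{proof}
If $s(p)\geq c$, take $v=0$. Otherwise consider
\begin{equation*}
z'=g(z)\,\frac{(c-s(p))\,L_gs(z)^\top}{\|L_gs(z)\|^2}
\end{equation*}
on the open set $\{L_gs\neq0\}$. The right side is continuous, so a maximal solution from $p$ exists. It satisfies $s(z(\tau))=s(p)+(c-s(p))\tau$. For $\tau\leq1$ it therefore stays in the closed set $\{0\leq s\leq c\}$, where its speed is at most $cR_c$. Hence it remains in a compact subset of the domain and extends to $\tau=1$. The corresponding $v$ is continuous.
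\end{proof}

\subsection{Estimation Error Quantified Observer}

An EEQ observer \cite{wangxu} supplies a signal $\hat x$ with
\begin{equation}\label{eq:eeq}
\|\hat x(t)-x(t)\|\leq M(t)
\end{equation}
at every time, whatever input is applied. We assume that $M:\R_{\geq0}\to\R_{\geq0}$ is known and continuous. Nothing else is assumed about $\hat x$: it may be discontinuous or adversarial. We write $B_0=B(\hat x(0),M(0))$.

\subsection{Problem Statement}

A \emph{controller} is a causal rule that generates a locally integrable input from the signal $\hat x$. A locally bounded nominal law $u_d(t,\hat x)$ is given. We say that \emph{linear growth} holds if, for some $C$ and all $t,x,y$,
\begin{equation}\label{eq:growth}
\|f(x)+g(x)u_d(t,y)\|\leq C(1+\|x\|+\|y\|).
\end{equation}
This condition is used only to exclude finite escape.

\begin{problem}\label{prob}
Given $\hat x(0)$ and $M$, find a controller that keeps $x(t)\in\mathcal C$ for every disturbance bounded by $D$ and every initial state and estimate satisfying \eqref{eq:eeq}. The controller should apply $u_d$, in sample-and-hold form, when the estimate certifies a sufficient margin.
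\end{problem}

\section{Main Results}
\label{sec:main}

We first build one controller and then apply it to relative degree 1 and to higher relative degrees. The last subsection proves the lower bounds.

\subsection{Recovery by Retraced Trials}

Suppose that we guess the state and quickly apply the input that would move the guess along a driftless path. While the estimate stays within about $M$ of that path, the true state stays within about $2M$ of it, even if the guess is wrong. When the estimate leaves, we reverse the input and guess again. The next lemma makes this precise.

\begin{lemma}\label{lem:recovery}
Let $t_0\geq0$ and $M_0=M(t_0)$. Let $X\subset\R^n$ be nonempty and compact, and let $W,T\subset\R^n$ be open. Suppose that from each $p\in X$ there is a driftless path $z_p$, with input $v_p$, such that
\begin{equation*}
\begin{aligned}
B(z_p(\tau),2M_0)&\subset W\quad(0\leq\tau\leq1),\\
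B(z_p(1),2M_0)&\subset T.
\end{aligned}
\end{equation*}
Then there is a compact set $K\subset W$, lying within distance $2M_0+1$ of these paths, with the following property. For every $\delta>0$ there is a control law using finitely many samples of $\hat x$ which, whenever $x(t_0)\in X$, stops at a time $t'\leq t_0+\delta$ with $x(t)\in K$ on $[t_0,t']$ and $x(t')\in T$.
\end{lemma}

\begin{proof}
\emph{Step 1: design.} For $p\in X$ choose $\eta_p\in(0,1/6]$ such that $B(z_p(1),2M_0+6\eta_p)\subset T$ and the compact set
\begin{equation*}
K_p=\bigcup_{0\leq\tau\leq1}B(z_p(\tau),2M_0+6\eta_p)
\end{equation*}
lies in $W$. Let $\ell_p$ be a Lipschitz constant on $K_p$ common to the maps $x\mapsto g(x)v_p(\tau)$, and put $a_p=\eta_pe^{-\ell_p}/4$. Finitely many of the open balls with center $p$ and radius $a_p$ cover $X$. Denote their centers by $p_1,\dots,p_N$, and abbreviate the subscript $p_i$ to $i$. Put
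\begin{gather*}
K=\bigcup_iK_i,\quad \eta=\min_i\eta_i,\quad a=\min_ia_i,\\
\ell=\max_i\ell_i,\quad F=1+D+\max_K\|f\|.
\end{gather*}
Let $G$ bound $\|g(x)v_i(\tau)\|$ for all $x\in K$, $i$ and $\tau$. None of these quantities depends on $\delta$. Fix an integer $J\geq(2G+1)/\eta$. Choose $\rho>0$ such that $M\leq M_0+\eta$ on $[t_0,t_0+2N\rho]$ and
\begin{equation}\label{eq:rho}
2N\rho\leq\delta,\qquad 2N\rho Fe^{\ell}\leq a.
\end{equation}
In particular, $\rho F\leq a\leq\eta/4$.

Trials $i=1,2,\dots$ are run in order. During trial $i$, let $\tau$ be the time since its start divided by $\rho$, and regard all signals as functions of $\tau$. At $\tau=0,1/J,\dots,1$, check whether
\begin{equation}\label{eq:check}
\|\hat x(\tau)-z_i(\tau)\|\leq M_0+2\eta_i.
\end{equation}
After a passed check with $\tau<1$, apply $u=v_i(\tau)/\rho$ until the next check. If all checks are passed, stop. If a check fails at $\tau_*$, apply
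\begin{equation}\label{eq:reverse}
u=-v_i(2\tau_*-\tau)/\rho,\qquad \tau_*\leq\tau\leq2\tau_*,
\end{equation}
and then start trial $i+1$. A trial with $\tau_*=0$ takes no time.

\emph{Step 2: forward motion.} At a passed check, \eqref{eq:eeq} and \eqref{eq:check} give
\begin{equation}\label{eq:passed}
\|x-z_i\|\leq2M_0+3\eta_i.
\end{equation}
In the forward phase, $x'=g(x)v_i+\rho(f(x)+d)$. Thus $\|x'-z_i'\|\leq2G+1$ while $x\in K_i$. By the choice of $J$,
\begin{equation}\label{eq:tube}
\|x-z_i\|\leq2M_0+4\eta_i
\end{equation}
up to and including the next check. This bound keeps $x$ in the interior of $K_i$, so it holds throughout the forward phase.

\emph{Step 3: return.} Suppose that trial $i$ fails at $\tau_*>0$. For $0\leq\tau\leq\tau_*$, put $\xi(\tau)=x(\tau_*+\tau)-x(\tau_*-\tau)$. By \eqref{eq:reverse}, $\xi'$ equals
\begin{equation*}
-\big[g(x(\tau_*+\tau))-g(x(\tau_*-\tau))\big]v_i(\tau_*-\tau)
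\end{equation*}
plus two terms of the form $\rho(f+d)$. While $x(\tau_*+\tau)\in K_i$, this gives $\|\xi'\|\leq\ell\|\xi\|+2\rho F$. Since $\xi(0)=0$, Gronwall's inequality and \eqref{eq:rho} yield
\begin{equation}\label{eq:return}
\|\xi(\tau)\|\leq2\rho Fe^{\ell}\leq a/N.
\end{equation}
By \eqref{eq:tube}, the state is then within $2M_0+5\eta_i$ of the path. It stays in the interior of $K_i$, so \eqref{eq:return} holds up to $\tau=\tau_*$. Thus a failed trial ends within $a/N$ of where it began.

\emph{Step 4: termination.} Choose $i$ with $\|x(t_0)-p_i\|<a_i$, and suppose that all earlier trials fail. By Step 3, trial $i$ starts within $a_i+a\leq2a_i$ of $p_i$. Gronwall's inequality gives
\begin{equation*}
\|x(\tau)-z_i(\tau)\|\leq(2a_i+\rho F)e^{\ell_i}\leq3a_ie^{\ell_i}<\eta_i
\end{equation*}
during its forward phase, a bound that again keeps $x$ in $K_i$. By \eqref{eq:eeq}, every check \eqref{eq:check} is passed.

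Hence some trial succeeds, after a total time of at most $2N\rho\leq\delta$. Steps 2 and 3 give $x\in K$ throughout, and \eqref{eq:passed} at $\tau=1$ gives $x(t')\in T$.
\end{proof}

We call this control law a \emph{recovery}. The controller alternates recoveries with \emph{holds} of the nominal input. It is specified by a function $\psi$ to be kept positive during holds and a function $\omega$ to be kept positive during recoveries.

\begin{definition}\label{def:lift}
Let $\psi,\omega:\R_{\geq0}\times\R^n\to\R$ be continuous and let $\epsilon>0$. The triple $(\psi,\omega,\epsilon)$ is \emph{liftable} if, whenever $\psi(t,p)\geq\epsilon$, there is a driftless path $z$ from $p$ such that
\begin{equation*}
\begin{aligned}
\omega(t,\cdot)&>0 &&\text{on }B(z(\tau),2M(t)),\ 0\leq\tau\leq1,\\
\psi(t,\cdot)&>3\epsilon &&\text{on }B(z(1),2M(t)).
\end{aligned}
\end{equation*}
\end{definition}

Each point may use its own path, and no input has to serve two points at once.

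Fix a liftable triple and a maximal sampling period $\bar\Delta>0$. Starting from $t_0=0$, cycle $k=0,1,\dots$ has two steps.

\emph{Recovery step.} Put
\begin{equation*}
X_k=\{p\in B(\hat x(t_k),M(t_k)):\psi(t_k,p)\geq\epsilon\}.
\end{equation*}
If $\psi(t_k,\cdot)\geq2\epsilon$ on $X_k$, set $t_k'=t_k$. Otherwise apply Lemma~\ref{lem:recovery} at time $t_k$ with $X=X_k$, $W=\{\omega(t_k,\cdot)>0\}$ and $T=\{\psi(t_k,\cdot)>3\epsilon\}$. Let $\mathcal K_k$ be the resulting compact set. Choose $\delta_k\in(0,1]$ such that, on $[t_k,t_k+\delta_k]\times\mathcal K_k$,
\begin{equation}\label{eq:delta}
\omega(t,x)>0,\qquad |\psi(t,x)-\psi(t_k,x)|\leq\epsilon.
\end{equation}
Run the recovery with $\delta=\delta_k$, and let $t_k'$ be its stopping time.

\emph{Hold step.} Put
\begin{gather*}
u_k=u_d(t_k',\hat x(t_k')),\quad Q_k=B(\hat x(t_k'),M(t_k')+1),\\
F_k=1+D+\max_{x\in Q_k}\|f(x)+g(x)u_k\|.
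\end{gather*}
Let $\Delta_k$ be the largest $\Delta\in\{\bar\Delta,\bar\Delta/2,\bar\Delta/4,\dots\}$ such that $F_k\Delta\leq1$ and
\begin{equation}\label{eq:hold}
|\psi(t,x)-\psi(t_k',y)|\leq\epsilon
\end{equation}
for all $t\in[t_k',t_k'+\Delta]$ and $x,y\in Q_k$ with $\|x-y\|\leq F_k\Delta$. Apply $u_k$ until $t_{k+1}=t_k'+\Delta_k$.

Both $\delta_k$ and $\Delta_k$ exist by uniform continuity on compact sets. The $\delta_k$ may be reduced at will. For any $\zeta>0$, taking $\delta_0\leq\zeta$ and $\delta_k\leq\zeta\Delta_{k-1}$ limits the total recovery time in $[0,t]$ to $\zeta(1+t)$. We write $t^*=\lim_kt_k$.

\begin{proposition}\label{prop:cycle}
Let $(\psi,\omega,\epsilon)$ be liftable and let $\psi(0,x(0))\geq\epsilon$. Then every cycle is well defined, and:
\begin{enumerate}
\item[(i)] $\psi(t,x(t))\geq\epsilon$ during holds, while $x(t)\in\mathcal K_k$ and $\omega(t,x(t))>0$ during the recovery of cycle $k$;
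\item[(ii)] if $t^*<\infty$, then $x$ is unbounded on $[0,t^*)$;
\item[(iii)] $t^*=\infty$ if \eqref{eq:growth} holds, $\psi(t,x)=s(x)-b(t)$ with $s$ globally Lipschitz, and the lengths of the chosen paths are bounded on bounded time intervals.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $\psi(t_k,x(t_k))\geq\epsilon$, so that $x(t_k)\in X_k$. If a recovery is run, Lemma~\ref{lem:recovery} and \eqref{eq:delta} give its properties in (i), together with $\psi(t_k',x(t_k'))\geq2\epsilon$. The last inequality also holds if the recovery is skipped. During the hold, $\|\dot x\|\leq F_k-1$ while $x\in Q_k$. Since $F_k\Delta_k\leq1$, the state cannot leave $Q_k$. By \eqref{eq:hold}, $\psi(t,x(t))\geq\epsilon$ up to and including $t_{k+1}$. Induction proves (i).

If $t^*<\infty$ and $x$ is bounded, then all $Q_k$ lie in one compact set and the $F_k$ are bounded. Uniform continuity of $\psi$ gives $\inf_k\Delta_k>0$, a contradiction. This proves (ii).

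For (iii), suppose that $t^*<\infty$. A recovery moves the state by at most $4M(t_k)+1$ plus a path length, and a hold moves it by at most 1. Hence $\|x(t_k')\|=O(1+k)$, and $F_k=O(1+k)$ by \eqref{eq:growth}. Since $s$ is Lipschitz and $b$ is uniformly continuous on $[0,t^*+\bar\Delta]$, we get $\Delta_k\geq c_0/(1+k)$ for some $c_0>0$. Then $\sum_k\Delta_k=\infty$, a contradiction.
\end{proof}

\subsection{Safe Control for CBF with Relative Degree 1}

The following theorem solves Problem~\ref{prob} without Assumptions 1 and 2 of \cite{wangxu}.

\begin{theorem}\label{thm:one}
Consider system \eqref{eq:sys} with an estimate satisfying \eqref{eq:eeq}. Suppose that $h$ is globally $L$-Lipschitz and has a uniform relative degree 1 below $H$, where $H=\infty$ or $H>4L\sup_tM(t)$. Suppose that
\begin{equation}\label{eq:init}
h(\hat x(0))>3LM(0).
\end{equation}
Then, for every sufficiently small $\epsilon>0$, the controller with $\psi(t,x)=h(x)-2LM(t)$ and $\omega=h$ is well defined and ensures
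\begin{equation*}
h(x(t))>0,\qquad 0\leq t<t^*.
\end{equation*}
A recovery starts at $t_k$ only if $h(\hat x(t_k))<3LM(t_k)+2\epsilon$. Moreover, $t^*=\infty$ if $x$ is bounded, in particular if $\mathcal C$ is compact, and also if \eqref{eq:growth} holds.
\end{theorem}

\begin{proof}
Take $\epsilon\leq h(\hat x(0))-3LM(0)$. If $H<\infty$, require also that $4L\sup_tM(t)+4\epsilon<H$. By \eqref{eq:eeq}, $\psi(0,x(0))\geq\epsilon$.

Let $\psi(t,p)\geq\epsilon$, and apply Lemma~\ref{lem:ascent} to $h$ with $c=4LM(t)+4\epsilon$. Along the path, $h\geq2LM(t)+\epsilon$, so $h\geq\epsilon$ on each ball $B(z(\tau),2M(t))$. On the last ball, $h\geq c-2LM(t)$, that is, $\psi(t,\cdot)\geq4\epsilon$. Thus the triple is liftable. Since $h\geq\psi$, Proposition~\ref{prop:cycle}(i) gives $h(x(t))>0$.

A recovery requires a point $p\in B(\hat x(t_k),M(t_k))$ with $h(p)<2LM(t_k)+2\epsilon$. This implies the stated bound on $h(\hat x(t_k))$. On a bounded time interval, $c$ is at most some $\bar c<H$, so the paths have length at most $\bar cR_{\bar c}$. The claims on $t^*$ follow from Proposition~\ref{prop:cycle}(ii) and (iii).
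\end{proof}

Assumptions 1 and 2 of \cite{wangxu} imply
\begin{equation}\label{eq:residual}
\|\dot{\hat x}-f(\hat x)-g(\hat x)u\|\leq\hat D,
\end{equation}
with $\hat D=E+\sum_i\bar\theta_i$ in the notation of that paper. When this extra information is available, the same construction recovers the initial condition of \cite[Theorem 1]{wangxu}, without differentiating $M$.

\begin{corollary}\label{cor:source}
Let $h$ be globally $L$-Lipschitz with a uniform relative degree 1 below $H$, where $H=\infty$ or $H>L\sup_tM(t)$. Suppose that $\hat x$ is locally absolutely continuous and satisfies \eqref{eq:residual} in closed loop for a known $\hat D$. If $h(\hat x(0))>LM(0)$, there is a controller of the above form that ensures $h(x(t))>0$ on $[0,t^*)$.
\end{corollary}

\begin{proof}
Regard $\hat x$ as the state of \eqref{eq:sys}, with disturbance bound $\hat D$ and zero estimation error. Take $\psi=\omega=h-LM(t)$ and $\epsilon$ small. The balls in Definition~\ref{def:lift} are now points, so Lemma~\ref{lem:ascent} with $c=LM(t)+4\epsilon$ shows that the triple is liftable. Proposition~\ref{prop:cycle} gives $h(\hat x(t))>LM(t)$, and \eqref{eq:eeq} gives $h(x(t))>0$.
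\end{proof}

The relative degree was used only to produce paths. If the input vector fields are bracket generating, a geometric condition on the safe set can replace it.

\begin{corollary}\label{cor:chow}
Let $g$ be smooth, and let its columns and their iterated Lie brackets span $\R^n$ at every point. Let $M$ be constant, let $h$ be merely continuous, and put $\Omega=\{h>0\}$. Suppose that $B(\hat x(0),3M)\subset\Omega$. Let $O$ be the connected component of $\{x:B(x,2M)\subset\Omega\}$ containing $\hat x(0)$, and suppose that $B(q,4M)\subset\Omega$ for some $q\in O$. Then there is a controller of the above form that ensures $h(x(t))>0$ on $[0,t^*)$. If $\Omega$ is bounded, then $t^*=\infty$.
\end{corollary}

\begin{proof}
The set $O$ is open and contains the compact connected sets $B_0$ and $B(q,2M)$. Put $\psi(x)=\min\{1,\operatorname{dist}(x,\R^n\setminus O)\}$ and $\omega=h$. Choose $\epsilon$ so that $\psi>3\epsilon$ on these two balls. The Chow--Rashevskii theorem \cite[Ch.~5]{agrachev} states that, under the bracket condition, any two points of a connected open set are joined inside that set by a driftless path with piecewise constant input. Joining each $p\in O$ to $q$ inside $O$ shows that the triple is liftable. Since $\{\psi\geq\epsilon\}\subset\Omega$, Proposition~\ref{prop:cycle} completes the proof.
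\end{proof}

\begin{remark}\label{rem:size}
With uniform data, the recovery inputs in Theorem~\ref{thm:one} are uniformly bounded. Let $M$ be constant, $f$ bounded, $g$ bounded and globally $\ell_g$-Lipschitz, and $\|L_gh\|\geq\beta>0$ on $\mathcal C$. The path inputs are bounded by $V=(2LM+3\epsilon)/\beta$. In Lemma~\ref{lem:recovery}, we may take for every $p$
\begin{equation*}
\eta=\min\Big\{\frac16,\frac{\epsilon}{7L}\Big\},\quad \ell=\ell_gV,\quad a=\frac{\eta e^{-\ell}}{4}.
\end{equation*}
A maximal $a$-separated subset of $X_k$ gives $N\leq(1+2M/a)^n$. With a fixed $\delta$ and the largest $\rho$ allowed by \eqref{eq:rho},
\begin{equation*}
\|u\|\leq2NV\max\{1/\delta,\;Fe^{\ell}/a\}.
\end{equation*}
This gives a bound that is independent of time but exponential in $n$. \hfill$\Box$
\end{remark}

\subsection{Safe Control for CBF with High Relative Degree}

Applying Theorem~\ref{thm:one} to $s_{r-1}$ would again cost the factor 3. This loss can be avoided. By \eqref{eq:chain}, $s_{r-1}$ affects $h$ only through an integral, so it may become negative during a short recovery. The preceding hold compensates for the loss.

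\begin{theorem}\label{thm:high}
Consider system \eqref{eq:sys} with $d=0$ and an estimate satisfying \eqref{eq:eeq}. Suppose that $h$ satisfies \eqref{eq:rd} with $r\geq2$.
\begin{enumerate}
\item[(a)] Fix $\lambda_1,\dots,\lambda_{r-1}>0$. Suppose that $(s_{r-1},1,\epsilon)$ is liftable, and that $s_0,\dots,s_{r-2}>0$ and $s_{r-1}\geq\epsilon$ on $B_0$. Then, with sufficiently small $\delta_k$, the controller ensures $h(x(t))>0$ on $[0,t^*)$. A recovery starts only if $s_{r-1}<2\epsilon$ somewhere on $B(\hat x(t_k),M(t_k))$. If $x$ is bounded, then $t^*=\infty$.
\item[(b)] Suppose that $h$ has a uniform relative degree $r$ and that $h,L_fh,\dots,L_f^{r-1}h$ are globally Lipschitz. If
\begin{equation}\label{eq:inithigh}
\min_{B_0}h>0,
\end{equation}
then, whatever the size of $M$, the hypotheses of (a) hold for suitable $\lambda_j$ and $\epsilon$. In this case, \eqref{eq:growth} also implies $t^*=\infty$.
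\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\lambda=\lambda_{r-1}$, $w(t)=e^{\lambda t}s_{r-2}(x(t))$ and $w_0=\min_{B_0}s_{r-2}>0$. By \eqref{eq:chain} and Proposition~\ref{prop:cycle}(i), $\dot w\geq\epsilon$ during holds. During the recovery of cycle $k$,
\begin{equation*}
|\dot w|\leq A_k:=e^{\lambda(t_k+1)}\max_{\mathcal K_k}|s_{r-1}|.
\end{equation*}
The set $\mathcal K_k$ is determined before $\delta_k$. We may therefore require
\begin{equation*}
A_0\delta_0\leq w_0/2,\qquad A_k\delta_k\leq\epsilon\Delta_{k-1}\quad(k\geq1).
\end{equation*}
A recovery in cycle 0 then lowers $w$ by at most $w_0/2$. At each instant of a later recovery, the loss in $w$ is at most the gain in the preceding hold. Hence $w\geq w_0/2$, and $s_{r-2}(x(t))>0$, on $[0,t^*)$.

If $s_j(x(t))>0$ on this interval and $s_{j-1}(x(0))>0$, then \eqref{eq:chain} gives $s_{j-1}(x(t))>0$. Descending to $s_0=h$ proves safety. The other claims follow from the recovery step and Proposition~\ref{prop:cycle}(ii).

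(b) If $s_{j-1}>0$ on the compact set $B_0$, then \eqref{eq:sj} gives $s_j>0$ on $B_0$ for large $\lambda_j$. Starting from \eqref{eq:inithigh}, choose $\lambda_1,\dots,\lambda_{r-1}$ in this way, and take $0<\epsilon\leq\min_{B_0}s_{r-1}$.

The function $s_{r-1}$ is a linear combination of $h,\dots,L_f^{r-1}h$, so it has a global Lipschitz constant $L'$. It also has a uniform relative degree 1 below $\infty$. Lemma~\ref{lem:ascent} with $c=2L'M(t)+4\epsilon$ gives paths with $s_{r-1}\geq4\epsilon$ on $B(z(1),2M(t))$. Thus the triple is liftable. These paths have length at most $cR$, so Proposition~\ref{prop:cycle}(iii) applies.
\end{proof}

If $\min_{B_0}h<0$, the initial state may already be unsafe. Under the hypotheses of (b) and linear growth, Problem~\ref{prob} is therefore settled for each system and each initial estimate, apart from the borderline case $\min_{B_0}h=0$. Part (a) needs neither a global Lipschitz constant nor a nonvanishing $L_gL_f^{r-1}h$.

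\subsection{Necessity of the Margin and Limits of Static Feedback}

The factor 3 in \eqref{eq:init} has two sources. One $LM$ covers the initial error, and $2LM$ covers the distance the state can fall before a wrong input is detected. Both losses can be forced together.

\begin{theorem}\label{thm:sharp}
For every $\kappa<3$ there is a system \eqref{eq:sys} with $n=m=2$, $d=0$ and smooth bounded $f,g$, with the following properties. The function $h(x)=x_1$ has $L=1$ and a uniform relative degree 1 on the safe set. For $M\equiv1$, there is an initial estimate with $h(\hat x(0))>\kappa LM$ from which no controller guarantees safety.
\end{theorem}

\begin{proof}
Choose $\mu\in(0,1)$ with $3\mu>\kappa$, and $y_0\in(0,2\mu)$ with $y_0+\mu>\kappa$. Choose $\gamma\geq1$ with $y_0+2/\gamma\leq2\mu$, and put $\nu=\sqrt{1-\mu^2}$. Let $\beta$ be smooth, bounded and bounded away from zero, with $\beta(y)=e^{-\gamma y}$ on $[-2,3]$. Consider
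\begin{equation*}
\begin{aligned}
\dot x_1&=-1+\beta(x_1)\Big(u_1\cos\frac{\pi x_2}{2\nu}+u_2\sin\frac{\pi x_2}{2\nu}\Big),\\
\dot x_2&=0.
\end{aligned}
\end{equation*}
Here $\|g\|=\|L_gh\|=\beta(x_1)$, so Definition~\ref{def:rd} holds with $H=\infty$.

Fix a controller, and let $u$ be its response to the signal
\begin{equation*}
\hat x(0)=(y_0+\mu,0),\qquad \hat x(t)=(\mu-1/\gamma,0)\quad(t>0).
\end{equation*}
The solutions from $(y_0,\pm\nu)$ under this input have the form $(y_\pm(t),\pm\nu)$, where
\begin{equation*}
\dot y_\pm=-1\pm\beta(y_\pm)u_2.
\end{equation*}
Both start in the interior of $I=[-1/\gamma,\,2\mu-1/\gamma]$. Let $t_1$ be the first time at which $y_+$ or $y_-$ reaches an endpoint of $I$. Up to $t_1$, the input cancels from the derivative of $S=e^{\gamma y_+}+e^{\gamma y_-}$, leaving $\dot S=-\gamma S$. Hence
\begin{equation*}
e^{\gamma y_+(t)}+e^{\gamma y_-(t)}=2e^{\gamma(y_0-t)}.
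\end{equation*}
Since $S\geq2/e$ up to $t_1$, the time $t_1$ is finite. The same identity gives
\begin{equation*}
y_\pm\leq y_0+(\ln2)/\gamma<2\mu-1/\gamma.
\end{equation*}
Thus one of the two solutions has $h=-1/\gamma<0$ at $t_1$.

On $[0,t_1]$, including $t=0$, the squared distance from this solution to $\hat x$ is at most $\mu^2+\nu^2=1$. Redefine $\hat x$ to equal the state after $t_1$. By causality, this does not change the input on $[0,t_1]$. The resulting closed-loop trajectory satisfies \eqref{eq:eeq} and is unsafe.
\end{proof}

In particular, Assumptions 1 and 2 of \cite{wangxu} cannot be dropped while keeping the margin $LM(0)$, whichever controller is used. For controllers that take finitely many samples in bounded time, the jumps of $\hat x$ in the proof are inessential: linear interpolation of the errors between samples gives a continuous estimate with the same effect. The lower bound concerns controllers that know only \eqref{eq:eeq} about the observer. Further knowledge can reduce the margin, as in Corollary~\ref{cor:source}.

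The next theorem shows that the guarantee of Theorem~\ref{thm:one} is out of reach for every time-invariant static filter, whatever barrier functions or optimization problem define it.

\begin{theorem}\label{thm:static}
There is a system \eqref{eq:sys} with $n=m=2$, $d=0$ and bounded $f,g$, for which $h(x)=x_1$ satisfies $\|L_gh\|=\|g\|=1$ and the following holds with $M\equiv2$. For every map $\mathsf k:\R^2\to\R^2$ and every $Y\geq0$, some trajectory under $u=\mathsf k(\hat x)$, with $\hat x(0)=(Y,0)$ and \eqref{eq:eeq} satisfied, leaves $\mathcal C$.
\end{theorem}

\begin{proof}
Encode a sequence $\sigma_0,\sigma_1,\ldots\in\{-1,0,1\}$ by
\begin{equation*}
\theta=\sum_{j\geq0}\sigma_j5^{-j-1}\in[-1/4,1/4].
\end{equation*}
If two sequences first differ at index $i$, their codes differ by at least $5^{-i-1}/2$. Each digit $\sigma_j$ is thus a Lipschitz function on the set of codes. Extend it to a Lipschitz function on $\R$. With $\operatorname{sat}(y)=\min\{1,\max\{0,y\}\}$, put
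\begin{equation*}
\alpha(x)=\pi\sum_{j\geq0}\sigma_j(x_2)\operatorname{sat}(x_1-j+2).
\end{equation*}
The sum is locally finite, so $\alpha$ is locally Lipschitz. The system is
\begin{equation*}
\dot x_1=-1+u_1\cos\alpha(x)+u_2\sin\alpha(x),\qquad\dot x_2=0.
\end{equation*}
For a code $\theta$, write $\phi(y)=(\cos\alpha(y,\theta),\sin\alpha(y,\theta))$. At $y=j-1$ its angle is $\pi(\sigma_0+\dots+\sigma_j)$, so $\phi(j-1)=\pm(1,0)$. On $[j-1,j]$ it turns uniformly through the angle $\pi\sigma_{j+1}$.

Given $\mathsf k$, put $u^j=\mathsf k(j-1,0)$. We choose the digits so that, for every $j\geq0$,
\begin{gather}
\phi(j-1)\cdot u^j\leq0,\label{eq:node}\\
\min\{\phi(y)\cdot u^j,\ \phi(y)\cdot u^{j+1}\}\leq0\quad\text{on }[j-1,j].\label{eq:cell}
\end{gather}
One of $\sigma_0=0$ and $\sigma_0=1$ gives \eqref{eq:node} for $j=0$. Suppose that \eqref{eq:node} holds for $j$. If $\phi(j-1)\cdot u^{j+1}\leq0$, take $\sigma_{j+1}=0$. Otherwise the convex set
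\begin{equation*}
\{v\in\R^2:v\cdot u^j>0,\ v\cdot u^{j+1}>0\}
\end{equation*}
contains no real multiple of $\phi(j-1)$. It therefore lies in the open upper or the open lower half-plane. Choose $\sigma_{j+1}=\pm1$ so that $\phi$ turns through the other half-plane and ends at $-\phi(j-1)$. In both cases, \eqref{eq:cell} holds for $j$ and \eqref{eq:node} holds for $j+1$.

Start the system at $(Y,\theta)$, where $\theta$ is the code of these digits. By \eqref{eq:cell}, each interval $[j-1,j]$ splits into finitely many subintervals, on each of which $\phi\cdot u^j\leq0$ or $\phi\cdot u^{j+1}\leq0$ throughout. For $t>0$, while $x_1$ crosses such a subinterval, let $\hat x=(j-1,0)$ or $\hat x=(j,0)$, respectively. The error is at most $\sqrt{1+1/16}<2$, and $\dot x_1\leq-1$. Hence $x_1$ reaches $-1$ by time $Y+1$, after finitely many switches.
\end{proof}

For this same system and any bounded $u_d$, Theorem~\ref{thm:one} gives safety for all time whenever $Y>6$.

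\section{Examples}
\label{sec:examples}

In both examples, the estimate does not reveal the useful input direction. The conclusions follow from the results above, without simulation.

\begin{example}
Consider a unicycle subject to a bounded disturbance:
\begin{equation*}
\dot x=\begin{bmatrix}\cos x_3&0\\ \sin x_3&0\\ 0&1\end{bmatrix}u+d(t).
\end{equation*}
The position $(x_1,x_2)$ must stay in an open region $P\neq\R^2$, which may surround obstacles and have corners. Let $h$ be the signed distance of the position to the boundary of $P$. The two columns and their bracket span $\R^3$.

Let $M$ be constant, and suppose that the closed disc of radius $4M$ about the initial position estimate lies in $P$. Then Corollary~\ref{cor:chow} applies with $q=\hat x(0)$. If $u_d$ is bounded, the $F_k$ are bounded. As $\psi$ is Lipschitz, the $\Delta_k$ are then bounded away from zero, and $t^*=\infty$. This holds for every $D$, and even for $M\geq\pi$, when a sample of $\hat x$ excludes no heading.
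\end{example}

\begin{example}
Consider a spinning body with altitude $x_1$, attitude $x_3$ and two body-fixed thrusters:
\begin{equation*}
\dot x_1=x_2,\quad \dot x_2=-1+u_1\cos x_3+u_2\sin x_3,\quad\dot x_3=1.
\end{equation*}
The function $h=x_1$ has a uniform relative degree 2. Let $M\geq\pi/2$ be constant. The exponential CBF condition is
\begin{equation*}
u_1\cos x_3+u_2\sin x_3+(\lambda_1+\lambda_2)x_2+\lambda_1\lambda_2x_1\geq1.
\end{equation*}
The compatible states $\hat x\pm(0,0,\pi/2)$ have opposite input coefficients. Adding their two conditions shows that no input satisfies both when $(\lambda_1+\lambda_2)\hat x_2+\lambda_1\lambda_2\hat x_1<1$.

Theorem~\ref{thm:high}(b) applies whenever $\hat x_1(0)>M$. It suffices to choose $\lambda_1$ with
\begin{equation*}
\lambda_1(\hat x_1(0)-M)>|\hat x_2(0)|+M.
\end{equation*}
Each trial is a constant thrust in the direction suited to one candidate attitude. If $\|u_d(t,y)\|$ grows at most linearly in $\|y\|$, uniformly in $t$, the altitude stays positive for all time. If $\hat x_1(0)<M$, no controller can guarantee safety.
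\end{example}

\section{Conclusions}
\label{sec:concl}

With unconstrained inputs, the error bound of an EEQ observer is enough for safe control under the uniform relative degree and Lipschitz conditions of Theorems~\ref{thm:one} and~\ref{thm:high}. For relative degree 1, the optimal worst-case margin is $3LM$, and time-invariant static feedback cannot always achieve any finite margin. For higher relative degrees without disturbances, a strictly safe initial uncertainty ball suffices.

The construction uses the exact input matrix $g$, and the bounds of Remark~\ref{rem:size} on the number of trials and the input are exponential in the state dimension. Whether this growth is necessary, and what margin is optimal under a prescribed input bound, are not settled here.

\end{document}
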